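# SET CONTAINMENT CHARACTERIZATION FOR ARBITRARY QUASICONVEX INEQUALITIES IN $\mathbb{R}^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the containment of a subset of $\mathbb{R}^n$, defined by any family of strict and weak quasiconvex inequalities, in an evenly convex set and in a reverse convex set defined by strict and weak inequalities. No even convexity of the constraints, semicontinuity or interior point is assumed. The characterizations use conjugates of the individual functions restricted to affine subspaces, and need at most $n$ rounds of conjugation for each inequality to be tested. We also prove three lower bounds that allow arbitrary nonlinear changes of variables. For $n\ge3$, no redefinition of the conjugates gives a formula with a single evenly convex hull in a finite-dimensional space. Procedures that use only generalized semiconjugates need exactly $n+1$ rounds in the worst case. Certificates of reverse convex containment can need length $n$, whichever finite-dimensional lifting is fixed in advance.

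*Key words and phrases.* set containment, quasiconvex constraints, quasiconjugate function, reverse convex set, facial reduction.

## 1. Introduction

Given two subsets $A$ and $B$ of $\mathbb{R}^n$ described by inequalities, one would like to decide from dual data of the defining functions whether $A\subset B$. Mangasarian [10] did this for finite linear and differentiable convex systems, and Jeyakumar [7] for infinite convex systems. Goberna, Jeyakumar and Dinh [4] and Goberna and Rodríguez [5] admitted strict inequalities by means of evenly convex hulls.

For quasiconvex systems, the Fenchel conjugate is replaced by conjugates such as those of Greenberg and Pierskalla [6] and Singer [15]. Suzuki and Kuroiwa treated finitely many strict constraints [17] and lower semicontinuous constraints [18]. Suzuki [16] treated infinite systems of strict and weak constraints, with two main results.

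- [16, Theorem 9] characterizes containment in an evenly convex set. It assumes that the level sets of the constraints are evenly convex, that $0\in A$ and $\mathrm{int}A\neq\emptyset$, and that the right-hand sides in $B$ are positive.
- [16, Theorem 13] characterizes containment in a reverse convex set. It assumes, among other things, that $0\in\mathrm{int}A$ and that $B$ is given by weak inequalities with upper semicontinuous functions.

Strict reverse convex inequalities are left as a difficulty at the end of [16, Section 4], even when $A$ is an intersection of open convex sets and the complement of $B$ is compact and convex. More recently, Caro, Correa and Hantoute [2, Theorem 10] described the normal cones of solution sets of infinite quasiconvex systems in locally convex spaces. They assume that closure commutes with the intersection of the level sets.

For two convex sets, there are tools that need no such assumption. One is lexicographic separation [8], on which Martínez-Legaz [11] based an exact quasiconvex conjugation. Another is the facial reduction of Borwein and Wolkowicz [1], extended to pairs of convex sets by Scott [13, 14] and by Lin, Liu and Lourenço [9]. We borrow from these works the idea of passing repeatedly to a smaller affine subspace. To apply them directly, however, one needs dual information about $A$ itself, while only the conjugates of infinitely many separate constraints are given.

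In this paper we remove all the assumptions of [16, Theorems 9 and 13] except quasiconvexity, and we allow strict reverse convex inequalities (Theorems 2 and 6). For the case left open in [16], we also give a single formula in the ordinary conjugates (Theorem 7). In general the characterizations are iterative, and Theorems 3, 4 and 8 show, in three precise senses, that this cannot be avoided. These lower bounds apply to redefined conjugates and to nonlinear, even discontinuous, changes of variables. We know of no earlier bounds of this kind. Finally, we obtain a dual problem with no gap and with attainment for every quasiconvex minimization problem in $\mathbb{R}^n$ (Theorem 9).

## 2. Notation and Preliminaries

Functions take values in $[-\infty,\infty]$, and $\inf\emptyset=\infty$. We write $L(f,\diamond,\alpha)=\{x\mid f(x)\diamond\alpha\}$. A function is quasiconvex if all the sets $L(f,<,\alpha)$ are convex. Let $\chi_T$ be $0$ on $T$ and $1$ elsewhere. It is quasiconvex when $T$ is convex, and $L(\chi_T,<,1)=T$.

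A *flat* is an affine subspace or the empty set, with $\dim\emptyset=-1$. For a flat $F$, $\mathrm{int}_F$ denotes the interior in $F$, and $f|F$ is the function equal to $f$ on $F$ and to $\infty$ elsewhere. The lexicographic order is denoted by $<_{\rm lex}$. We use the standard facts on separation and relative interiors in [12].

A set is *evenly convex* if it is an intersection of open halfspaces. The evenly convex hull of $T$ is $\mathrm{eco}\,T$, and $\mathrm{Heco}\,T=\mathrm{eco}(T\cup\{0\})$ for $T\ne\emptyset$. Thus $z\notin\mathrm{eco}\,T$ if and only if some $\xi$ satisfies $\langle t-z,\xi\rangle<0$ for all $t\in T$. Checking each open halfspace gives the well-known property
$$T\text{ evenly convex},\ x\in T,\ x'\in\mathrm{cl}\,T\ \Longrightarrow\ [x,x')\subset T.\tag{1}$$
A function $f$ is *evenly quasiconvex* if all $L(f,\le,\alpha)$ are evenly convex, and *strictly evenly quasiconvex* if all $L(f,<,\alpha)$ are.

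The $\alpha$-quasiconjugate [6] and the $\alpha$-semiconjugate [15], normalized as in [16], are
$$f^\nu_\alpha(v)=\alpha-\inf\{f(x)\mid\langle v,x\rangle\ge\alpha\},\qquad f^\theta_\alpha(v)=\alpha-\inf\{f(x)\mid\langle v,x\rangle>\alpha\}.$$
We identify $a=(v,\alpha)\in\mathbb{R}^{n+1}$ with the affine function $a(x)=\langle v,x\rangle-\alpha$. The definitions give at once (cf. [16, Theorems 1 and 5])
$$\begin{aligned}f^\nu_\alpha(v)\le\alpha-\beta&\iff a<0\text{ on }L(f,<,\beta),\\ f^\theta_\alpha(v)\le\alpha-\beta&\iff a\le0\text{ on }L(f,<,\beta).\end{aligned}\tag{2}$$

A *system* is a nonempty family
$$\sigma=\{f_i\le\beta\ (i\in I),\ \ g_j<\beta\ (j\in J)\},$$
where $I,J$ are arbitrary sets, $\beta\in\mathbb{R}$, and all $f_i,g_j$ are quasiconvex on $\mathbb{R}^n$. Its solution set is $A_\sigma$. After subtracting constants, the union of two systems is again a system.

**Definition 1.** For a flat $F$ and $\ast\in\{\nu,\theta\}$, let $M^\ast_\sigma(F)$ be the set of all $(v,\alpha)$ with
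$$v\in\bigcup_{i\in I}L\big((f_i|F)^\ast_\alpha,<,\alpha-\beta\big)\ \cup\ \bigcup_{j\in J}L\big((g_j|F)^\ast_\alpha,\le,\alpha-\beta\big).$$
Put $N_\sigma(F)=\mathrm{eco}\,M^\nu_\sigma(F)$ and $K_\sigma(F)=\mathrm{cl\,co}\,M^\theta_\sigma(F)$.

Let $\mathcal T_\sigma$ consist of the convex sets $L(f_i,<,\beta+\varepsilon)$ with $\varepsilon>0$ and the sets $L(g_j,<,\beta)$. Their intersection is $A_\sigma$. By (2), $a\in M^\nu_\sigma(F)$ means that $a<0$ on $T\cap F$ for some $T\in\mathcal T_\sigma$, and $a\in M^\theta_\sigma(F)$ means the same with $a\le0$. Hence
$$E_\sigma(F):=\bigcap_{T\in\mathcal T_\sigma}\mathrm{eco}(T\cap F)=\{x\mid\forall a\in M^\nu_\sigma(F),\ a(x)<0\},$$
$$\Gamma_\sigma(F):=\bigcap_{T\in\mathcal T_\sigma}\mathrm{cl}(T\cap F)=\{x\mid\forall a\in M^\theta_\sigma(F),\ a(x)\le0\}.$$
We drop the subscript when there is only one system.

**Proposition 1.** For every flat $F$, the following statements hold.

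(i) $A\cap F\subset E(F)\subset\Gamma(F)\subset F$ and $\mathrm{int}_F\Gamma(F)\subset A$.

(ii) If $E(F)\ne\emptyset$, then $\mathrm{cl}\,E(F)=\Gamma(F)$.

(iii) If $\dim F\le1$, then $E(F)=A\cap F$.

*Proof.* The chain of inclusions is clear. A convex subset of $F$ has the same interior in $F$ as its closure, so $\mathrm{int}_F\Gamma(F)\subset T$ for every $T\in\mathcal T$. This proves (i). If $x\in E(F)$ and $x'\in\Gamma(F)$, then (1), applied to each $\mathrm{eco}(T\cap F)$, gives $[x,x')\subset E(F)$. This proves (ii). Every convex subset of a line is evenly convex, which proves (iii). $\square$

The next proposition is the Farkas lemma for infinite linear systems; see [4, 5]. We include its proof for completeness.

**Proposition 2.** For every flat $F$, the following statements hold.

(i) $\Gamma(F)=\emptyset$ if and only if $(0,-1)\in K(F)$. If $\Gamma(F)\neq\emptyset$, then $K(F)=\{a\mid a\le0\text{ on }\Gamma(F)\}$.

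(ii) $E(F)=\emptyset$ if and only if $0\in N(F)$. If $E(F)\neq\emptyset$, then $N(F)=\{a\mid a<0\text{ on }E(F)\}$.

*Proof.* Members of $K(F)$ are nonpositive on $\Gamma(F)$, and members of $N(F)$ are negative on $E(F)$, because these conditions define a closed convex set and an evenly convex set, respectively.

For the converses, write linear forms on $\mathbb{R}^{n+1}$ as $\xi_{x,s}(v,\alpha)=\langle v,x\rangle-s\alpha$. Both sets $M^\ast(F)$ contain $(0,1)$ and are invariant under positive scaling.

(i) If $b\notin K(F)$, some $\xi=\xi_{x,s}$ is nonpositive on $K(F)$ and positive at $b$. In particular $s\ge0$. For $b=(0,-1)$ we get $s>0$ and $x/s\in\Gamma(F)$. For general $b$, suppose $\bar x\in\Gamma(F)$. Adding a small positive multiple of $\xi_{\bar x,1}$ to $\xi$, we may assume $s>0$. Then $x/s\in\Gamma(F)$ and $b(x/s)>0$.

(ii) If $b\notin N(F)$, some $\xi=\xi_{x,s}$ satisfies $\xi<\xi(b)$ on $M^\nu(F)$. By scaling, $\xi\le0\le\xi(b)$ on this set. If $\xi(b)=0$, then $\xi<0$ on $M^\nu(F)$, so $s>0$, $x/s\in E(F)$ and $b(x/s)=0$. This covers $b=0$. If $\xi(b)>0$ and $\bar x\in E(F)$, adding a small positive multiple of $\xi_{\bar x,1}$ makes $\xi$ negative on $M^\nu(F)$ and keeps $\xi(b)>0$. We obtain a point of $E(F)$ at which $b$ is positive. $\square$

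The lower bounds rest on the following observation. It is a form of Young's theorem on left and right cluster values [19]. A related countability argument shows that the lexicographic order has no numerical representation [3].

**Proposition 3.** Let $y$ be any map from a set $H\subset\mathbb{R}^n$ to a second countable topological space, and let $1\le l\le n$. For all but countably many $t\in\mathbb{R}$,
$$y(H\cap\{x_l=t\})\subset\mathrm{cl}\,y(H\cap\{x_l>t\})\cap\mathrm{cl}\,y(H\cap\{x_l<t\}).$$

*Proof.* For each member $O$ of a countable base, exclude the supremum and the infimum of $x_l$ on $y^{-1}(O)$. Suppose $t$ is not excluded, $x\in H$, $x_l=t$ and $y(x)\in O$. Then $y^{-1}(O)$ contains points on both sides of the hyperplane $\{x_l=t\}$. $\square$

## 3. Containment in an evenly convex set

In this section $\sigma$ is a system with solution set $A$, and
$$B=\{x\mid\forall s\in S,\ \langle v_s,x\rangle<\alpha_s;\ \ \forall w\in W,\ \langle u_w,x\rangle\le\gamma_w\},$$
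where $S,W$ are arbitrary sets, $v_s,u_w\in\mathbb{R}^n$ and $\alpha_s,\gamma_w\in\mathbb{R}$. We read linear equations off the cone $K(F)$, and then conjugate again on their solution set.

**Definition 2.** For a flat $G$, put $F_1=G$ and
$$F_{r+1}=\{x\mid\forall a\in K_\sigma(F_r)\cap(-K_\sigma(F_r)),\ a(x)=0\}.$$
The cones of *round $r$* are $K^r_\sigma(G)=K_\sigma(F_r)$ and $N^r_\sigma(G)=N_\sigma(F_r)$. For $G=\mathbb{R}^n$ we write $K^r_\sigma$ and $N^r_\sigma$.

This construction uses only conjugates of single constraint functions. We first show when it is complete.

**Theorem 1.** Let $d\ge1$ be an integer and $G$ a flat with $\dim G\le d$. The following conditions are equivalent.

(i) $A\cap G=\emptyset$,

(ii) $0\in N^d(G)$,

(iii) $(0,-1)\in K^{d+1}(G)$.

If $A\cap G$ is nonempty and has dimension $e$, then
$$K^r(G)=\{a\mid a\le0\text{ on }A\cap G\}\quad\text{for all }r\ge\min\{d,\ d-e+1\}.\tag{3}$$

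*Proof.* By Proposition 2(i), $F_{r+1}=\mathrm{aff}\,\Gamma(F_r)$, also when $\Gamma(F_r)$ is empty. Proposition 1(i) then gives $A\cap G\subset F_{r+1}\subset F_r\subset G$. Once two consecutive flats agree, the sequence is constant. Hence for each $r$ at least one of the following holds:

(a) $\dim F_r\le d-r+1$;

(b) $F_{r+1}=F_r$.

In case (b), the closed convex set $\Gamma(F_r)$ has affine hull $F_r$, so it is the closure of its interior in $F_r$. By Proposition 1(i),
$$\Gamma(F_r)=\mathrm{cl}(A\cap G).\tag{4}$$

Assume (i). For $r=d$ we get $E(F_d)=\emptyset$, from Proposition 1(iii) in case (a) and from (4) in case (b). For $r=d+1$, case (a) says that $F_r$ has at most one point, so $\Gamma(F_r)=A\cap F_r=\emptyset$. In case (b), (4) gives the same conclusion. Proposition 2 now yields (ii) and (iii). Conversely, each of (ii) and (iii) implies (i), by Propositions 2 and 1(i).

Let $A\cap G\ne\emptyset$. By Proposition 2(i), it suffices to prove (4), and we may assume case (a). If $r\ge d$, then (4) follows from Proposition 1(ii) and (iii). If $r\ge d-e+1$, then $\dim F_r\le e$, so $F_r=F_{r+1}=\mathrm{aff}(A\cap G)$ and (b) holds. $\square$

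The main result of this section follows. It makes no assumption on $\sigma$ or $B$.

**Theorem 2.** Put $\Pi_s=\{x\mid\langle v_s,x\rangle=\alpha_s\}$. The following conditions are equivalent.

(i) $A\subset B$,

(ii) either $0\in N^n$, or
$$\forall w\in W,\ (u_w,\gamma_w)\in K^n,\qquad\text{and}\qquad\forall s\in S,\ \ (v_s,\alpha_s)\in K^n\text{ and }0\in N^n(\Pi_s).$$

*Proof.* Apply Theorem 1 with $d=n$. The condition $0\in N^n$ means that $A=\emptyset$. If $A\ne\emptyset$, membership in $K^n$ means that the corresponding weak inequality holds on $A$. The condition $0\in N^n(\Pi_s)$ means that $A\cap\Pi_s=\emptyset$. $\square$

For evenly quasiconvex data the first round is enough. For $\ast\in\{\nu,\theta\}$, put
$$P^\ast=\bigcup_{i\in I}L((f_i)^\ast_1,<,1-\beta)\cup\bigcup_{j\in J}L((g_j)^\ast_1,\le,1-\beta).$$

**Corollary 1.** Let every $f_i$ be evenly quasiconvex, every $g_j$ strictly evenly quasiconvex, and $A\neq\emptyset$. Then $A\subset B$ if and only if all $(v_s,\alpha_s)$ lie in $N^1$ and all $(u_w,\gamma_w)$ lie in $K^1$. If $0\in A$, then $A=\{x\mid\forall v\in P^\nu,\ \langle v,x\rangle<1\}$, and
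$$\mathrm{Heco}\,P^\nu=\{v\mid\langle v,\cdot\rangle<1\text{ on }A\},\qquad\mathrm{cl\,Heco}\,P^\theta=\{v\mid\langle v,\cdot\rangle\le1\text{ on }A\}.\tag{5}$$

*Proof.* Since $\mathrm{eco}\,L(f_i,<,\beta+\varepsilon)\subset L(f_i,\le,\beta+\varepsilon)$, we have $E(\mathbb{R}^n)=A$, and so $\Gamma(\mathbb{R}^n)=\mathrm{cl}A$. The first assertion follows from Proposition 2.

If $0\in A$, every member of $\mathcal T$ contains $0$. Its evenly convex hull and its closure are therefore described by inequalities with right-hand side $1$. Thus $A$ is the strict polar of $P^\nu$, and $\mathrm{cl}A$ is the polar of $P^\theta$. Taking polars again gives (5). $\square$

Formula (5) is the conclusion of [16, Theorem 9], here without the interior assumption.

**Example 1.** Let $\sigma$ consist of $\chi_U<1$ and $\chi_{-U}<1$, where $U=\{x\mid x\ge_{\rm lex}0\}$. Then $A=\{0\}$. For $r\le n$ we have $F_r=\{x_1=\dots=x_{r-1}=0\}$ and $\Gamma(F_r)=F_{r+1}$. So $K^r$ first becomes the cone of valid inequalities at $r=n$.

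One might hope that a better notion of conjugate would restore a formula like (5). The next theorem excludes this, even if the dual space is enlarged.

**Theorem 3.** Let $n\ge3$, $q\ge1$ and $B=\{x\mid x_1<1\}$. There are no $z\in\mathbb{R}^q$, $M_0\subset\mathbb{R}^q$ and assignment $g\mapsto M(g)\subset\mathbb{R}^q$ such that
$$\bigcap_{j\in J}L(g_j,<,1)\subset B\iff z\in\mathrm{eco}\Big(M_0\cup\bigcup_{j\in J}M(g_j)\Big)\tag{6}$$
holds for all nonempty families of real-valued quasiconvex functions with $0\in\mathrm{int}\bigcap_jL(g_j,<,1)$.

*Proof.* Suppose that such data exist. For a convex set $T\subset\mathbb{R}^{n-1}$, the set $\widetilde T=B\cup(\{1\}\times T)$ is convex. Define the evenly convex set
$$\Phi(T)=\{\xi\in\mathbb{R}^q\mid\forall m\in M_0\cup M(\chi_{\widetilde T}),\ \langle m-z,\xi\rangle<0\}.$$
Negating both sides of (6), we obtain, for every nonempty family of convex sets $T_j\subset\mathbb{R}^{n-1}$,
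$$\bigcap_jT_j\ne\emptyset\iff\bigcap_j\Phi(T_j)\ne\emptyset.\tag{7}$$
So for each $x\in\mathbb{R}^{n-1}$ we can choose a point $y(x)$ that lies in $\Phi(T)$ for every convex $T\ni x$.

Take $t$ as in Proposition 3, for this map $y$ and the first coordinate. The set
$$U=\{x_1>t\}\cup\{x_1=t,\ x_2>0\}\subset\mathbb{R}^{n-1}$$
and its complement $V$ are convex. Pick $u\in U$ and $v\in V$ with first coordinate $t$. Then
$$y(u)\in\Phi(U)\cap\mathrm{cl}\,\Phi(V),\qquad y(v)\in\Phi(V)\cap\mathrm{cl}\,\Phi(U).$$
By (1), the midpoint of $y(u)$ and $y(v)$ lies in $\Phi(U)\cap\Phi(V)$. Since $U\cap V=\emptyset$, this contradicts (7). $\square$

Condition (iii) of Theorem 1 uses semiconjugates only, at the price of one extra round. We show that its number of rounds is optimal in a large class of methods.

**Definition 3.** Let $y$ be any map from $\mathbb{R}^n$ to a second countable space $Y$. The *$y$-semiconjugate* of $g$ is the function
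$$O\mapsto\inf\{g(x)\mid y(x)\in O\}$$
on the open subsets of $Y$. An *$r$-round procedure* is a deterministic rule of the following kind. It knows $\beta$ and which constraints are strict. In each round it chooses a space $Y$ and a map $y$, depending in any way on what it has received so far, and it receives the $y$-semiconjugates of all the constraint functions. After $r$ rounds it gives an answer.

The choice $y(x)=(x,\chi_F(x))$ yields all the values $(g|F)^\theta_\alpha(v)$. Other choices yield the semiconjugates for any coupling $\langle v,y(x)\rangle$ with $y$ taking values in a separable normed space.

**Theorem 4.** Let $B=\{x\mid x_1\le0\}$. Some $(n+1)$-round procedure decides $A_\sigma\subset B$ for all systems $\sigma$. No $n$-round procedure does so, even for systems of two strict inequalities.

*Proof.* In $n+1$ rounds one obtains $K^{n+1}$. By Theorem 1, $A\subset B$ if and only if $K^{n+1}$ contains $(0,-1)$ or the affine function $x\mapsto x_1$.

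Now fix an $n$-round procedure. For $p\in\mathbb{R}^n$, let $U_p=\{x>_{\rm lex}p\}$ and $V_p=\{x<_{\rm lex}p\}$. Consider the systems
$$\sigma_p=\{\chi_{U_p}<1,\ \chi_{V_p}<1\},\qquad\sigma'_p=\{\chi_{U_p\cup\{p\}}<1,\ \chi_{V_p\cup\{p\}}<1\}.$$
Their solution sets are $\emptyset$ and $\{p\}$. For fixed $y$, the $y$-semiconjugate of $\chi_T$ depends only on $\mathrm{cl}\,y(T)$.

We choose $t_1,\dots,t_n>0$ inductively. Put $H_0=\mathbb{R}^n$ and $H_l=\{x_1=t_1,\dots,x_l=t_l\}$. The requirement is that the first $l$ rounds run identically for all $\sigma_p$ and $\sigma_p'$ with $p\in H_l$.

Suppose this holds for $l-1$. Then the procedure chooses the same map $y_l$ in round $l$ for all these systems with $p\in H_{l-1}$. Choose $t_l>0$ by Proposition 3, applied to $y_l$ on $H_{l-1}$ and the $l$-th coordinate, and put
$$T=\bigcup_{k\le l}\big(H_{k-1}\cap\{x_k>t_k\}\big).$$
For $p\in H_l$, both $U_p$ and $U_p\cup\{p\}$ lie between $T$ and $T\cup H_l$. Since $y_l(H_l)\subset\mathrm{cl}\,y_l(T)$, their images have the closure $\mathrm{cl}\,y_l(T)$, whatever $p\in H_l$ is. The same argument applies to $V_p$. This completes the induction.

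For $p=(t_1,\dots,t_n)$, the procedure gives the same answer for $\sigma_p$ and $\sigma'_p$. But $\emptyset\subset B$ and $p\notin B$. $\square$

## 4. Containment in a reverse convex set

In this section $A=A_\sigma$ is as before, and
$$B=\{x\mid\forall s\in S,\ h_s(x)>\alpha_s;\ \ \forall w\in W,\ k_w(x)\ge\gamma_w\},$$
where all $h_s,k_w$ are quasiconvex and $\alpha_s,\gamma_w\in\mathbb{R}$. We begin with the disjointness of the solution sets of two systems. As in [16, Theorem 13], we want a condition that keeps their dual data separate.

**Definition 4.** A *certificate of length $m$* for systems $\sigma,\tau$ is a sequence $a_1,\dots,a_m\in\mathbb{R}^{n+1}$ with the following properties, where $G_1=\mathbb{R}^n$ and $G_{l+1}=G_l\cap\{a_l=0\}$.

(C1) For $l<m$, both $a_l$ and $-a_l$ lie in $K_\sigma(G_l)\cup K_\tau(G_l)$.

(C2) Either $a_m\in K_\sigma(G_m)$ and $-a_m\in N_\tau(G_m)$, or $a_m\in N_\sigma(G_m)$ and $-a_m\in K_\tau(G_m)$.

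**Theorem 5.** For any systems $\sigma$ and $\tau$, the following conditions are equivalent.

(i) $A_\sigma\cap A_\tau=\emptyset$,

(ii) $0\in N^n_{\sigma\cup\tau}$,

(iii) $\sigma,\tau$ have a certificate of length at most $n$.

*Proof.* Conditions (i) and (ii) are equivalent by Theorem 1.

Assume (iii), and suppose $x\in A_\sigma\cap A_\tau$. If $x\in G_l$ and $l<m$, then (C1) gives $a_l(x)\le0$ and $-a_l(x)\le0$, so $x\in G_{l+1}$. Hence $x\in G_m$. By (C2), the numbers $a_m(x)$ and $-a_m(x)$ are both nonpositive and one is negative, which is impossible.

Assume (i). We show by induction on $d\ge1$ that, if $G_1$ is replaced by any flat $F$ of dimension $d$, a certificate of length at most $d$ exists.

If $E_\sigma(F)$ or $E_\tau(F)$ is empty, then $a_1=0$ satisfies (C2) by Proposition 2(ii). Suppose from now on that both sets are nonempty.

Let $d=1$. By Proposition 1(iii), the two sets are the disjoint intervals $A_\sigma\cap F$ and $A_\tau\cap F$. Take an affine function $a_1$, nonconstant on $F$, that is nonpositive on the first interval and nonnegative on the second. Its only zero on $F$ is missing from at least one of them. Propositions 1(ii) and 2 give (C2).

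Let $d\ge2$. If $\Gamma_\sigma(F)$ or $\Gamma_\tau(F)$ has empty interior in $F$, take an affine function $a_1$, nonconstant on $F$, that vanishes on this set. Otherwise the two interiors are nonempty, and they are disjoint by Proposition 1(i). Separating them, we obtain $a_1$, nonconstant on $F$, with $a_1\le0$ on $\Gamma_\sigma(F)$ and $a_1\ge0$ on $\Gamma_\tau(F)$. In both cases (C1) holds by Proposition 2(i). Now apply the induction hypothesis to $F\cap\{a_1=0\}$. $\square$

The main result of this section follows. Again, only quasiconvexity is assumed.

**Theorem 6.** Let $\tau$ range over the one-inequality systems $\{h_s\le\alpha_s\}$, $s\in S$, and $\{k_w<\gamma_w\}$, $w\in W$. The following conditions are equivalent.

(i) $A\subset B$,

(ii) $0\in N^n_{\sigma\cup\tau}$ for every $\tau$,

(iii) for every $\tau$, the pair $\sigma,\tau$ has a certificate of length at most $n$.

*Proof.* The complement of $B$ is the union of the sets $A_\tau$. Apply Theorem 5. $\square$

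The condition in [16, Theorem 13] corresponds to certificates of length one of the form $a_1=(v,1)$.

Next we treat the case left open in [16]. It turns out to be enough to put an evenly convex hull around the sum of the two dual sets. The hypothesis on $g_j$ below holds for every upper semicontinuous quasiconvex function, and no boundedness is needed.

**Theorem 7.** Let every $f_i$ be evenly quasiconvex, every $g_j$ strictly evenly quasiconvex, and $0\in\mathrm{int}A$. Let every $h_s$ be lower semicontinuous and quasiconvex, with $L(h_s,\le,\alpha_s)\ne\emptyset$. The following conditions are equivalent.

(i) $A\subset\bigcap_{s\in S}L(h_s,>,\alpha_s)$,

(ii) for every $s\in S$,
$$0\in\mathrm{eco}\Big[\mathrm{Heco}\,P^\nu+\mathrm{cl}\,L\big((h_s)^\theta_{-1},<,-1-\alpha_s\big)\Big].$$

*Proof.* Fix $s$, let $\tau=\{h_s\le\alpha_s\}$ and $C=A_\tau$, and call the two summands $P$ and $R$.

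By lower semicontinuity, $\Gamma_\tau(\mathbb{R}^n)=C$. The set $M^\theta_\tau(\mathbb{R}^n)$ is a nested union of convex cones, so its closure is $K_\tau(\mathbb{R}^n)$. A sequence in it that converges to $(u,-1)$ can, from some term on, be rescaled to have last coordinate $-1$. Proposition 2(i) therefore gives
$$R=\{u\mid\langle u,\cdot\rangle\le-1\text{ on }C\}.$$
If $x\in A\cap C$, then (5) gives $\langle v+u,x\rangle<0$ for all $v\in P$ and $u\in R$. Hence $0\notin\mathrm{eco}(P+R)$.

Conversely, suppose that $A\cap C=\emptyset$, and that some $x$ satisfies $\langle v+u,x\rangle<0$ for all $v\in P$ and $u\in R$. Since $0\in\mathrm{int}A$, separation gives $v_0$ with $\langle v_0,\cdot\rangle\le1$ on $A$ and $\langle v_0,\cdot\rangle\ge1$ on $C$. Thus $-v_0\in R$, and $tv_0\in P$ for $0\le t<1$. With $c=\langle v_0,x\rangle$ we obtain
$$\langle v,x\rangle<c\quad(v\in P),\qquad\langle u,x\rangle\le-c\quad(u\in R).$$
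As $0\in P$, we have $c>0$, and we rescale $x$ so that $c=1$. Then $x\in A$ by Corollary 1.

Let $\langle u,\cdot\rangle\le\gamma$ be any inequality valid on $C$. For $\lambda>\max\{\gamma,0\}$ we have $(u-\lambda v_0)/(\lambda-\gamma)\in R$. Evaluating at $x$ gives $\langle u,x\rangle\le\gamma$. Since $C$ is closed and convex, $x\in C$, a contradiction. $\square$

Finally, we show that the length $n$ in Theorem 6 cannot be reduced, even in the setting of Theorem 7 and after a nonlinear change of variables.

For sets $P,Q\subset\mathbb{R}^q$, a *separating chain of length $m$* is a sequence of affine functions $\varphi_1,\dots,\varphi_m$ with the following properties, where $G_l=\{\varphi_1=\dots=\varphi_{l-1}=0\}$.

- For $l<m$, each of $\varphi_l$ and $-\varphi_l$ is nonpositive on at least one of the sets $P\cap G_l$ and $Q\cap G_l$.
- $\varphi_m\le0$ on $P\cap G_m$ and $\varphi_m\ge0$ on $Q\cap G_m$, and $\varphi_m$ has no zero on at least one of these two sets.

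Every certificate is a separating chain for $A_\sigma,A_\tau$. So is every lexicographic separation, that is, every sequence with $(\varphi_1,\dots,\varphi_m)<_{\rm lex}0$ on the first set and $\ge_{\rm lex}0$ on the second.

**Theorem 8.** Let $y:\mathbb{R}^n\to\mathbb{R}^q$ be any map. There are a bounded set $A$ defined by strict linear inequalities, with $0\in\mathrm{int}A$, and a finite convex function $h$ with $C=L(h,\le,0)$ nonempty and compact, such that

(i) $A\subset L(h,>,0)$, and

(ii) every separating chain for $y(A),y(C)$ has length at least $n$.

*Proof.* For $n=1$, take $A=(-1,1)$ and $h(x)=|x-2|$. Let $n\ge2$. Below, "almost all" means all but finitely many. Put $z(x)=(1,x,y(x))$, so that every affine function of $y(x)$ is a linear function of $z(x)$.

*Step 1: choice of a point.* By Proposition 3, choose $p_1,\dots,p_n>1$ successively so that, with $H_0=\mathbb{R}^n$ and $H_l=\{x_1=p_1,\dots,x_l=p_l\}$,
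$$z(H_l)\subset\mathrm{cl}\,z(H_l^+)\cap\mathrm{cl}\,z(H_l^-),\qquad H_l^\pm:=H_{l-1}\cap\{\pm(x_l-p_l)>0\}.\tag{8}$$
Let $p=(p_1,\dots,p_n)$. Call an infinite set $X\subset\{x_n<p_n\}$ a *cluster* if, for every $\varepsilon>0$, almost all $x\in X$ satisfy $\|z(x)-z(p)\|<\varepsilon$. Since $x$ is a component of $z(x)$, the set $X\cup\{p\}$ is then compact. By (8) with $l=n$, there is a cluster $X_{n-1}\subset H_n^-\subset H_{n-1}$.

*Step 2: further clusters.* Let $1\le l\le n-1$, and let $X_l\subset H_l$ be a cluster. We construct clusters $X_l^\pm\subset H_l^\pm$ with the following property.

(∗) Let $\psi$ be linear. Suppose that $\psi\circ z\le0$ at almost all points of one of $X_l^+,X_l^-$, and that $\psi\circ z\ge0$ at almost all points of one of them, possibly the same one. Then $\psi\circ z=0$ at almost all points of $X_l$.

Let $Z$ be a linear subspace of least dimension that contains $z(x)$ for almost all $x\in X_l$. By minimality, these vectors still span $Z$ after finitely many are removed. Hence there are pairwise disjoint finite sets $\Lambda_1,\Lambda_2,\ldots\subset X_l$ such that each $z(\Lambda_t)$ spans $Z$. By equivalence of norms, there are $c_t\in(0,1]$ with
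$$\max_{x\in\Lambda_t}|\psi(z(x))|\ge c_t\,\|\psi|_Z\|\quad\text{for all linear }\psi.$$
For $x\in\Lambda_t$, use (8) to choose $x^\pm\in H_l^\pm$ with $\|z(x^\pm)-z(x)\|<c_t/t$, so close to $x$ that $x_n^\pm<p_n$. Let $X_l^\pm$ be the set of all the points $x^\pm$. These points differ from $p$, and $z(x^\pm)\to z(p)$ as $t\to\infty$. So both sets are clusters, and each of their points arises from only finitely many $t$.

Suppose $\psi|_Z\ne0$. For every $t>\|\psi\|/\|\psi|_Z\|$, some $x\in\Lambda_t$ satisfies $|\psi(z(x))|>\|\psi\|c_t/t$. Then $\psi(z(x^+))$ and $\psi(z(x^-))$ are nonzero and have the same sign. One sign occurs for infinitely many $t$, and hence at infinitely many points of both $X_l^+$ and $X_l^-$. This contradicts the hypothesis of (∗). So that hypothesis forces $\psi|_Z=0$, and (∗) follows.

Put $X_{l-1}=X_l\cup X_l^+\cup X_l^-$. This is a cluster in $H_{l-1}$, so the construction can be carried out for $l=n-1,\dots,1$.

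*Step 3: the two sets.* Let $\mathbb B$ be the closed unit ball, and define
$$C=\mathrm{co}\Big(\{p\}\cup\bigcup_{l=1}^{n-1}X_l^+\Big),\qquad A'=\mathrm{co}\Big(\{p\}\cup\mathbb B\cup X_{n-1}\cup\bigcup_{l=1}^{n-1}X_l^-\Big).$$
Both are convex hulls of compact sets, so they are compact. Moreover $C\subset\{x\ge_{\rm lex}p\}$ and $A'\subset\{x\le_{\rm lex}p\}$, because the sets on the right are convex and contain the generators.

Therefore $A=A'\cap\{x_n<p_n\}$ is disjoint from $C$. It is bounded and evenly convex, and it contains $\mathbb B$, $X_{n-1}$ and every $X_l^-$. With $h=\mathrm{dist}(\cdot,C)$, statement (i) holds.

*Step 4: no short chain exists.* Suppose that $\varphi_1,\dots,\varphi_m$ is a separating chain for $y(A),y(C)$ with $m\le n-1$. We claim that, for $0\le l\le m$, the functions $\varphi_1\circ y,\dots,\varphi_l\circ y$ vanish at almost all points of $X_l$.

This is vacuous for $l=0$. If it holds for $l-1$, then $y$ maps almost all points of $X_l^-$ into $y(A)\cap G_l$, and almost all points of $X_l^+$ into $y(C)\cap G_l$. By the definition of a chain, (∗) applies to $\varphi_l\circ y$. Since $X_l\subset X_{l-1}$, the claim holds for $l$.

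Thus all the functions $\varphi_l\circ y$ vanish at almost all points of $X_{n-1}\subset X_m\cap A$. Along this cluster $y(x)\to y(p)$, so they also vanish at $p\in C$. Hence $\varphi_m$ has a zero on both $y(A)\cap G_m$ and $y(C)\cap G_m$, a contradiction. $\square$

Theorem 8 explains the difficulty met in [16]. For $n\ge2$, no fixed finite-dimensional space of functions can certify all these containments by a single separating function. The evenly convex hull in Theorem 7 and the chains in Theorem 6 are two ways around this obstacle.

## 5. Application to quasiconvex minimization

Let $\sigma$ be any system and $k$ any quasiconvex function on $\mathbb{R}^n$, and consider
$$(P)\quad\text{minimize }k(x)\quad\text{subject to }x\in A=A_\sigma.$$
The dual problem in [16, Section 5] requires lower semicontinuous constraints, an upper semicontinuous objective and $0\in\mathrm{int}A$. We give one that needs none of these.

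Call a sequence $a_l=(v_l,\alpha_l)$, $l=1,\dots,m$, *dual feasible* if $1\le m\le n$ and $a_l\in K(G_l)$ for all $l$, with $G_l$ as in Definition 4. Put
$$\theta_l=-\alpha_l-(k|G_l)^\theta_{-\alpha_l}(-v_l)=\inf\{k(x)\mid x\in G_l,\ a_l(x)<0\},$$
$$\nu_l=-\alpha_l-(k|G_l)^\nu_{-\alpha_l}(-v_l)=\inf\{k(x)\mid x\in G_l,\ a_l(x)\le0\}.$$
For $l<m$, let $\delta_l=\infty$ if $-a_l\in K(G_l)$, and $\delta_l=\theta_l$ otherwise. Let $\delta_m=\theta_m$ if $a_m\in N(G_m)$, and $\delta_m=\nu_m$ otherwise. The dual problem is
$$(D)\quad\text{maximize }\min_{1\le l\le m}\delta_l\quad\text{over all dual feasible sequences}.$$

**Theorem 9.** The values of $(P)$ and $(D)$ are equal in $[-\infty,\infty]$, and the value of $(D)$ is attained.

*Proof.* Let $x\in A$, and take a dual feasible sequence. Suppose $a_l(x)\ne0$ for some $l<m$, and take the first such $l$. Then $x\in G_l$ and $a_l(x)<0$. Hence $-a_l\notin K(G_l)$ and $k(x)\ge\theta_l=\delta_l$. If there is no such $l$, then $x\in G_m$ and $k(x)\ge\delta_m$. This proves weak duality.

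Let $\mu=\inf_Ak$ and $C=\{x\mid k(x)<\mu\}$, a convex set disjoint from $A$. We construct a dual feasible sequence with all $\delta_l\ge\mu$, starting from $G_1=\mathbb{R}^n$. At $G_l$ we use the first of the following cases that applies.

1. If $E(G_l)$ or $C\cap G_l$ is empty, we stop with $a_l=0$. Then $\delta_l=\infty$ or $\delta_l=\inf_{G_l}k\ge\mu$.
2. If $\dim G_l=1$, we separate the intervals $A\cap G_l$ and $C\cap G_l$ by $a_l\in K(G_l)$, as in the proof of Theorem 5, and stop. If the zero of $a_l$ on $G_l$ is not in $A$, then $a_l\in N(G_l)$ and $\delta_l=\theta_l\ge\mu$. Otherwise this zero is not in $C$, and $\delta_l=\nu_l\ge\mu$.
3. If $\Gamma(G_l)$ has empty interior in $G_l$, we take $a_l$, nonconstant on $G_l$, that vanishes on $\Gamma(G_l)$, and continue. Then $\pm a_l\in K(G_l)$ and $\delta_l=\infty$.
4. Otherwise we separate $\mathrm{int}_{G_l}\Gamma(G_l)\subset A$ from $C\cap G_l$, and continue. This gives $a_l\in K(G_l)$, nonconstant on $G_l$ and nonnegative on $C\cap G_l$, so $\delta_l\ge\theta_l\ge\mu$.

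In cases 3 and 4 the dimension drops by one. The construction therefore stops after at most $n$ terms. $\square$

In particular, a point $\bar x\in A$ solves $(P)$ if and only if some dual feasible sequence has $\min_l\delta_l\ge k(\bar x)$. Also, by (3), the normal cone to $A$ at any $\bar x\in A$ is
$$\{v\in\mathbb{R}^n\mid(v,\langle v,\bar x\rangle)\in K^n_\sigma\}.$$
In $\mathbb{R}^n$, this describes the normal cone through the individual constraints without the closure condition of [2, Theorem 10].
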